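# Bounded Disturbance Amplification for Mass Chains with Few Passive Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ identical masses joined by identical undamped springs and attached to a movable point. It asks how many springs must be replaced by passive networks, of no smaller static stiffness, so that every transfer function from the movable point to an intermass displacement has $\mathcal H_\infty$-norm at most a fixed $\gamma\ge1$. The networks may depend on $N$. If they contain at most $d$ inerters in total, the minimum for large $N$ is shown to be
$$\frac{2\Lambda}{\pi\gamma}+O(\ln(2+\Lambda)),\qquad \Lambda=\max\Big\{0,\ln\frac{N}{d+1}\Big\}.$$
Thus a bounded number of devices suffices if and only if the number of inerters is at least proportional to $N$. The exact leading constant is also found for ordinary viscous dampers. For $\gamma=1$, asymptotically about $0.641\ln N$ dampers are necessary and sufficient.

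## I. Introduction

The subject of this paper is the number of storeys of a tall building which need a vibration control device. Yamamoto and Smith [1] modelled the building as a chain of $N$ masses with the same passive interconnection in every storey. They proved that, for suitable dissipative interconnections, the gain from ground displacement to each inter-storey drift is bounded independently of $N$. Their examples take a gain of one as the design target, and they compare dampers with devices containing inerters [2]. Pates and Yamamoto [3] later gave explicit bounds for the first drift. Both papers use $N$ devices.

Sparse placement of dampers has been studied by numerical optimisation for given structures; see [4], and [5] for recent estimates of the number of dampers under an energy criterion. A tuned inerter device in the bottom storey was proposed in [6]. In [7], wave absorbers at the ends of a chain give string stability. These controllers are irrational and are not required to be passive, and the stability hypothesis in [7] excludes undamped springs. We know of no earlier result which determines how the number of passive devices must grow with $N$ for a prescribed drift gain.

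The present paper determines this growth, including its leading constant, for every fixed $\gamma\ge1$. The $N$ devices of [1] can be reduced to order $\ln N$, and without inerters no further. With $N^\alpha$ inerters, $0<\alpha<1$, the count falls by the factor $1-\alpha$. The lower bound allows any placement and any number of springs and dampers inside each device. The price of the reduction is that our designs depend on $N$, whereas those of [1], [3] do not.

The mechanism is as follows. Each low-frequency resonance requires a total loss of about $1/\gamma$, while one storey can supply an area of at most $\pi/2$ under the graph of loss against $\ln\omega$. Inerters can concentrate this area at the resonances, but only at about as many resonances as there are inerters.

The area constraint belongs to the theory of Bode [8] and Fano [9]. Obtaining nearly constant loss from a spread of relaxation times is also classical; see [10]. For viscous dampers we need a polarization inequality, which says that equally spaced translates of a kernel maximise the minimum of their sum. Such results are known for convex decreasing kernels on the circle [11], [12], and for the Gaussian at high density [13]. Our kernel is the hyperbolic secant, for which we give a proof. Blaschke products were used for a problem of this kind in [11].

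Section II gives three integral bounds for passive networks. Section III formulates the problem, and Section IV treats stability and power flow. Section V contains the main results and the designs, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Background on Passive Mechanical Networks

Consider a connected two-terminal network of springs, dampers and $d$ inerters. Fix one terminal and apply a force $f$ at the other. The node displacements $\mathbf v$ satisfy
$$A(s)\mathbf v=\mathbf e f,\qquad A(s)=s^2\sum_{i=1}^d\mathbf b_i\mathbf b_i^{\mathrm T}+sE+S,$$
where the data are real, $E$ and $S$ are symmetric positive semidefinite, and $A(1)$ is positive definite.

The *compliance* is $C(s)=\mathbf e^{\mathrm T}A(s)^{-1}\mathbf e$. The *dynamic stiffness* is $K=1/C$, and the *loss* is $D(\omega)=-\operatorname{Im}C(j\omega)$, which is nonnegative for $\omega>0$. We call the network *admissible* if $C(0)\le1$. Then $C(\alpha)\le1$ for all $\alpha>0$.

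For every real vector $\mathbf u$, the function $s\,\mathbf u^{\mathrm T}A(s)^{-1}\mathbf u$ is positive real. By the Poisson representation, every positive-real function $Z$ satisfies
$$\frac2\pi\int_0^\infty\frac{\alpha\operatorname{Re}Z(j\omega)}{\alpha^2+\omega^2}\,d\omega\le Z(\alpha),\qquad\alpha>0.\tag{1}$$
We call $d\omega/\omega$ *logarithmic measure*.

**Lemma 1.** *For an admissible network with $d$ inerters and any $w,H>0$:*

1. *$\int_0^\infty D(\omega)\,d\omega/\omega\le\pi/2$.*
2. *The set $\{\omega\in[w,2w]:|C(j\omega)|\ge H\}$ has logarithmic measure at most $9\pi/(2H)$.*
3. *$\displaystyle\int_w^{2w}\frac{|C'(j\omega)|}{(1+2|C(j\omega)|)^2}\,d\omega\le\pi\big(d+\tfrac12\big)$.*

*Proof:* See Appendix A. ∎

Part 1 is Bode's integral. Part 3 bounds a weighted length of the Nyquist locus over an octave by the number of inerters alone.

## III. Problem Formulation

### A. General notation

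Constants implied by $O(\cdot)$ and $\asymp$ depend at most on $\gamma$. For $0<\omega<2$ we write $\omega=2\sin(\theta/2)$ with $0<\theta<\pi$. The $\mathcal H_\infty$-norm is denoted by $\|\cdot\|_\infty$.

### B. Chain model

Choose units in which the masses and the spring stiffnesses equal one. Storey $l$ joins mass $l-1$ to mass $l$, where index $0$ denotes the movable point. A storey is *bare* if its compliance is $C_l=1$. It is *equipped* if its spring has been replaced by an admissible network. This includes the case of any network placed in parallel with the spring.

At frequency $\omega$, the displacements $x_l$, drifts $\delta_l$ and storey forces $f_l$ satisfy
$$\delta_l=x_l-x_{l-1}=C_lf_l,\qquad f_l-f_{l+1}=\omega^2x_l\quad(1\le l\le N),\qquad f_{N+1}=0.\tag{2}$$
Let $T_l$ be the transfer function from $x_0$ to $\delta_l$, and put
$$\Gamma=\max_l\|T_l\|_\infty.$$

Let $R_\gamma(N,d)$ be the least number of equipped storeys with which $\Gamma\le\gamma$ can be achieved using at most $d$ inerters in total. Let $R^{\rm v}_\gamma(N)$ be the least number when each equipped storey is its spring in parallel with one viscous damper, so that $K_l=1+c_ls$.

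We take $\gamma\ge1$ throughout. Without inerters this is no restriction, since then $T_1(\infty)=-1$.

## IV. Stability and Power Flow

A free motion at a complex frequency $s$, with $x_0=0$, satisfies
$$s\sum_l|x_l|^2+\sum_l\frac{K_l(s)}s|\delta_l|^2=0.$$
Taking real parts shows that no $T_l$ has a pole in $\operatorname{Re}s>0$. Since the $T_l$ are rational, $\Gamma\le\gamma$ holds as soon as $|T_l(j\omega)|\le\gamma$ for every $l$ and all but finitely many $\omega>0$.

Define the *flux* $P_l=\operatorname{Im}(x_l\bar f_{l+1})$. For $l\ge1$ it also equals $\operatorname{Im}(x_l\bar f_l)$. From (2),
$$P_{l-1}-P_l=D_l|f_l|^2,\qquad P_0\ge P_1\ge\dots\ge P_N=0.\tag{3}$$

## V. Intermass Displacements

### A. The Number of Equipped Storeys

**Theorem 1.** *Fix $\gamma\ge1$. For all $N\ge N_0(\gamma)$ and all integers $d\ge0$,*
$$R_\gamma(N,d)=\frac{2\Lambda}{\pi\gamma}+O(\ln(2+\Lambda)),\qquad\Lambda=\max\Big\{0,\ln\frac N{d+1}\Big\}.$$
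*In particular, $R_\gamma(N,d_N)$ stays bounded as $N\to\infty$ if and only if $\liminf d_N/N>0$.*

For viscous dampers, define
$$M(\Delta)=\sum_{k=0}^\infty\operatorname{sech}\big((k+\tfrac12)\Delta\big),\qquad\Delta>0.$$
This function is smooth, has negative derivative, and decreases from $\infty$ to $0$.

**Theorem 2.** *Fix $\gamma\ge1$ and let $M(\Delta_\gamma)=1/\gamma$. As $N\to\infty$,*
$$R^{\rm v}_\gamma(N)=\frac{\ln N}{\Delta_\gamma}+O(\ln\ln N).$$

The lower bounds are proved in Section V-B and the upper bounds in Section V-C.

### B. Lower Bounds

Let $r$ storeys be equipped, and write
$$D=\sum_lD_l(\omega),\qquad Q=\sum_l|C_l(j\omega)-1|.$$
A *cell* is a closed frequency interval in $(0,1]$ on which $(N+\frac12)\theta$ runs between consecutive multiples of $\pi$. Its length is at most $\pi/N$.

**Lemma 2.**

1. *If $\omega\le1$ and $\omega Q\le1/4$, the solution of (2) with $x_N=\cos(\theta/2)$ satisfies $|f_l|\le2\omega$ for all $l$, and $|x_0-\cos((N+\frac12)\theta)|\le4\omega Q$.*
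2. *Suppose $\Gamma\le\gamma$ and $r<N$. If $Q+r+1\le\bar Q$ and $\omega\bar Q\le1/5$ throughout a cell, then $D\ge1/\gamma-O(\omega\bar Q^2)$ at some point of that cell.*

*Proof:* See Appendix B. ∎

*Proof of the lower bound in Theorem 1:* We may assume that $\Lambda$ is large and $r\le\Lambda$. Fix an octave
$$[w,2w]\subset[\Lambda^7e^{-\Lambda},\Lambda^{-7}].$$
Each cell meets it in logarithmic measure at most $\pi/(\Lambda^7(d+1))$. Call a cell contained in the octave *good* if

- (a) each $|C_l|$ is less than $\Lambda^2$ somewhere in the cell, and
- (b) the integral of $\sum_l|C_l'|/(1+2|C_l|)^2$ over the cell is at most $\Lambda^{-5}$.

By Lemma 1(2), the cells violating (a) have total logarithmic measure $O(r/\Lambda^2)$. By Lemma 1(3), at most $\pi(d+r)\Lambda^5\le\pi(d+1)\Lambda^6$ cells violate (b). Hence the good cells cover the octave except for logarithmic measure $O(1/\Lambda)$.

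On a good cell every $|C_l|$ is at most $2\Lambda^2$. Indeed, passing from $\Lambda^2$ to $2\Lambda^2$ would contribute at least $\Lambda^2/(1+4\Lambda^2)^2>\Lambda^{-5}$ to the integral in (b). Condition (b) then shows that $D$ varies by $O(1/\Lambda)$ over the cell. Lemma 2(2), with $\bar Q=3\Lambda^3$, gives
$$D\ge1/\gamma-O(1/\Lambda)$$
throughout every good cell. Summing over disjoint octaves and using Lemma 1(1), we obtain
$$\frac{\pi r}2\ge\int_0^\infty D\,\frac{d\omega}\omega\ge\frac{\Lambda-14\ln\Lambda}\gamma-O(1).\qquad∎$$

A storey with $K=1+cs$ has loss $\frac12\operatorname{sech}(\ln\omega+\ln c)$. The next lemma shows that geometrically spaced coefficients make the best use of this profile.

**Lemma 3.**

1. *For all real $x$, $\sum_{k\in\mathbb Z}\frac12\operatorname{sech}(x-k\Delta)\ge M(\Delta)$.*
2. *If $t_1,\dots,t_r$ are real and $\sum_{l=1}^r\frac12\operatorname{sech}(x-t_l)\ge\alpha>0$ on an interval of length $L>0$, then $\alpha\le M(L/r)$.*

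*Proof:* See Appendix C. ∎

A minimum does not exceed a mean, so part 1 gives $M(t)\le\pi/(2t)$. Comparing the series with an integral gives a bound in the other direction:
$$\frac\pi{2t}-\frac12\le M(t)\le\frac\pi{2t}.\tag{4}$$
In particular, $\Delta_\gamma\ge\pi/3>1$.

*Proof of the lower bound in Theorem 2:* Put $\Lambda=\ln N$ and assume $r\le\Lambda$. Here $Q\le r$ and $|d\ln D/d\ln\omega|\le1$. Every cell meeting $[\Lambda/N,\Lambda^{-3}]$ has logarithmic measure $O(1/\Lambda)$. Lemma 2(2), with $\bar Q=3\Lambda$, therefore gives $D\ge1/\gamma-O(1/\Lambda)$ on this whole interval. By Lemma 3(2),
$$(\Lambda-4\ln\Lambda)/r\le\Delta_\gamma+O(1/\Lambda).\qquad∎$$

### C. Designs Attaining the Bounds

We first need a device which places loss at the lowest $J$ resonances of a bare chain of $N'$ masses.

**Lemma 4.** *There is an absolute integer $n_0$ with the following property. If $q,J,N'$ are positive integers with $qJ/N'\le1/100$, there is an admissible network with fewer than $2J$ inerters such that:*

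1. *$|C(j\omega)|\le\min\{1,J/(N'\omega)\}$ for all $\omega>0$, and $\operatorname{Re}C(j\omega)<0$ for $\omega\ge1$.*
2. *Its loss is at least $1/n_0$ whenever $0<\omega\le J/N'$ and*
$$|\cos((N'+\tfrac12)\theta)|\le4q\omega.\tag{5}$$

*Proof:* See Appendix D. ∎

If $d\le2n_0$ we use *Design I*, which has no inerters, and set $J=1$. Otherwise we use *Design II* and set $J=\lfloor(d-1)/(2n_0)\rfloor$. In both cases
$$\omega_*:=J/N\asymp e^{-\Lambda}.$$

Let $n,\nu$ be positive integers, and define $\Delta$ by $M(\Delta/\nu)=\nu/\gamma$. By (4),
$$\frac2{\pi\gamma}\le\frac1\Delta\le\frac2{\pi\gamma}+\frac1{\pi\nu}<1.\tag{6}$$
Let $p_*$ be the least integer with $c_*:=ne^{p_*\Delta}\ge1/\omega_*$. The chain has three parts.

**Part A (storeys $1,\dots,a$).** From the top of this part downwards, place:

- $p_*$ storeys with compliances
$$\frac1\nu\sum_{i=0}^{\nu-1}\frac1{1+ne^{(p+i/\nu)\Delta}s},\qquad p=1,\dots,p_*,\tag{7}$$
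each a series connection of $\nu$ parallel spring-damper units;
- two storeys with $K=1+c_*s$;
- in Design II only, $n_0$ copies of the network of Lemma 4, with $q=a+n$ and $N'=N-q$.

**Part B (storeys $a+1,\dots,q=a+n$).** Every storey has $K=1+ns$.

**Part C (the remaining $N'=N-q$ storeys).** A *pair* means two consecutive storeys with $K=1+s$.

- In Design I, proceed upwards with a pair, $L_0$ bare storeys, a pair, $L_1$ bare storeys, and so on, where $L_k=\lceil\exp(1.5^k)\rceil$. Stop at storey $N$, leaving it bare if it would begin a pair.
- In Design II, storey $q+1$ has $K=1+s^2/4$, which is a spring in parallel with an inerter. It is followed by one pair, and all higher storeys are bare.

Part A controls the low frequencies and Part B the intermediate ones. Part C suppresses the resonances just below the cut-off frequency $\omega=2$.

**Theorem 3.** *For each $\gamma\ge1$ there are $n$ and $\Lambda_0$ such that, for all $\nu\ge1$ and $\Lambda\ge\Lambda_0$, the design above is well defined, has $\Gamma\le\gamma$, and has no undamped free vibration.*

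*Proof:* See Appendix E. ∎

*Proof of the upper bounds in Theorems 1 and 2:* We have $p_*=\Lambda/\Delta+O(1)$. Design I equips $p_*+O(\ln\ln N)$ storeys, and there $\Lambda=\ln N+O(1)$. Design II equips $p_*+O(1)$ storeys and uses at most $2Jn_0+1\le d$ inerters.

For Theorem 2 take $d=0$ and $\nu=1$. For Theorem 1 take $\nu=\lceil\Lambda\rceil$ and use (6). If $\Lambda<\Lambda_0$ and $N\ge2e^{\Lambda_0}$, first reduce $d$ to $\lfloor Ne^{-\Lambda_0}\rfloor-1$. The resulting design equips $O(1)$ storeys. ∎

### D. Examples

The table gives the coefficient of $\ln N$ in the minimum number of equipped storeys, rounded to three decimals.

| Devices | $\gamma=1$ | $\gamma=2$ | $\gamma=10$ |
|---|---|---|---|
| Single viscous dampers | 0.641 | 0.359 | 0.167 |
| Arbitrary spring-damper networks | 0.637 | 0.318 | 0.064 |
| Networks with $\lfloor\sqrt N\rfloor$ inerters in total | 0.318 | 0.159 | 0.032 |
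| Networks with $N$ inerters in total | 0 | 0 | 0 |

At the target $\gamma=1$ of [1], arbitrary spring-damper networks improve on single dampers by less than one per cent. The viscous coefficients in Design I with $\nu=1$ sum to $O(N)$, so the total damping has no greater order than in the uniform chain.

## VI. Conclusions

For a uniform undamped chain and any fixed gain $\gamma\ge1$, the number of storeys requiring passive control has been determined to leading order. It is logarithmic in $N$ without inerters, and $d$ inerters replace $N$ by $N/(d+1)$ inside the logarithm. The results are asymptotic. The additive constants have not been optimised, and no saving is claimed at the height of an actual building. The true size of the second-order term remains open, as does the case $\gamma<1$ with inerters.

## Appendix A: Proof of Lemma 1

1) Apply (1) to $Z=sC$, for which $\operatorname{Re}Z(j\omega)=\omega D$ and $Z(\alpha)\le\alpha$. Divide by $\alpha$ and let $\alpha\downarrow0$.

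2) Place a damper $\rho=1/(Hw)$ across the terminals. The new compliance $\tilde C=1/(K+\rho s)$ is admissible. On the set in question $|\tilde C|\ge H/3$, so the new loss is at least $\rho\omega|\tilde C|^2\ge H/9$. Apply part 1 to $\tilde C$.

3) Put $\mathbf v=A(j\omega)^{-1}\mathbf e$. Then $D=\omega\mathbf v^*E\mathbf v$ and $C'=-\mathbf v^{\mathrm T}A'\mathbf v$, so
$$|C'|\le2\omega\sum_i|\mathbf b_i^{\mathrm T}\mathbf v|^2+D/\omega.\tag{8}$$
Now place a damper $\rho=1/w$ across the terminals, and set
$$\tilde A=A+\rho s\,\mathbf e\mathbf e^{\mathrm T},\qquad Z_i=s\,\mathbf b_i^{\mathrm T}\tilde A^{-1}\mathbf b_i.$$
Since $\tilde A(\alpha)\succeq\alpha^2\mathbf b_i\mathbf b_i^{\mathrm T}$, we have $\alpha Z_i(\alpha)\le1$. Multiplying (1) by $\alpha$ and letting $\alpha\to\infty$ gives $\int_0^\infty\operatorname{Re}Z_i(j\omega)\,d\omega\le\pi/2$.

Retain only the dissipation in the added damper. Since $\tilde A$ is symmetric and $\tilde A^{-1}\mathbf e=\mathbf v/(1+j\rho\omega C)$, we find on $[w,2w]$ that
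$$\operatorname{Re}Z_i\ge\rho\omega^2|\mathbf e^{\mathrm T}\tilde A^{-1}\mathbf b_i|^2\ge\frac{\omega|\mathbf b_i^{\mathrm T}\mathbf v|^2}{(1+2|C|)^2}.$$
By (8), the integrand in part 3 is at most $2\sum_i\operatorname{Re}Z_i+D/\omega$. Integrate. ∎

## Appendix B: Proof of Lemma 2

The bare chain has the solution $x_i=\cos((N+\frac12-i)\theta)$, with forces $g_i=\omega\sin((N+1-i)\theta)$. Put $u=\cos((N+\frac12)\theta)$. Treating the extra drifts $(C_l-1)f_l$ as inputs and solving (2) downwards gives
$$f_i=g_i-\sum_{l>i}(C_l-1)f_l\,\frac{\omega\sin((l-i)\theta)}{\cos(\theta/2)},$$
$$x_0=u-\sum_l(C_l-1)f_l\,\frac{\cos((l-\frac12)\theta)}{\cos(\theta/2)}.$$
The first formula gives $\max|f_i|\le\omega+2\omega Q\max|f_i|$, so $|f_i|\le2\omega$. The second then completes part 1. Substituting back, and noting that $g_i$ is real, we also obtain
$$|f_i-g_i|\le4\omega^2Q,\qquad|\operatorname{Im}x_0|\le\frac{\omega D+4\omega^2Q^2}{\cos(\theta/2)}.\tag{9}$$

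For part 2, $u$ takes the values $1$ and $-1$ at the ends of the cell, and $|x_0-u|\le4/5$. Hence $\operatorname{Re}x_0=0$ somewhere in the cell. There $|u|\le4\omega Q$. Some storey $i\le r+1$ is bare, and for this storey
$$|\delta_i|=|f_i|\ge\omega\big(1-|u|-(r+1)\theta\big)-4\omega^2Q\ge\omega\big(1-O(\omega\bar Q)\big).$$
The inequality $|\delta_i|\le\gamma|x_0|$ holds throughout the cell by continuity. Combining it with (9) proves the claim. ∎

## Appendix C: Proof of Lemma 3

Extend the points to the periodic multiset $\mathcal T=\{t_l+kL:1\le l\le r,\ k\in\mathbb Z\}$. Then
$$F(x):=\sum_{t\in\mathcal T}\tfrac12\operatorname{sech}(x-t)\ge\alpha\quad\text{on }\mathbb R.$$
On the annulus $\{|\operatorname{Im}z|<\pi/2\}/L\mathbb Z$, define
$$\beta(z)=\prod_{t\in\mathcal T}\tanh^2\frac{z-t}2.$$
This function is analytic across the boundary, has modulus one there, and has $2r$ zeros. It is therefore a proper map of degree $2r$ onto the unit disc. Logarithmic differentiation gives $|\beta'(x\pm j\pi/2)|=4F(x)$.

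Counting multiplicities, define a counting function of Nevanlinna type by
$$V(w)=\frac1{2r}\sum_{\beta(z)=w}\Big(\frac\pi2-|\operatorname{Im}z|\Big).$$
It is continuous, superharmonic, symmetric about the real axis, at most $\pi/2$, and zero on the unit circle. It is harmonic off the compact set $\beta(\mathbb R)\subset[0,1)$. Its inward normal derivative on the circle satisfies
$$\partial V(w)=\frac1{2r}\sum_{\beta(z)=w}\frac1{4F(\operatorname{Re}z)}\le\frac1{4\alpha},\qquad\int_{|w|=1}\partial V\,|dw|=\frac Lr.\tag{10}$$

*Part 1.* Let $F^*,\beta^*,V^*$ be the same objects for $\mathcal T=\Delta\mathbb Z$ with period $\Delta$. The map $\beta^*$ has degree two. Over one real period it goes from $0$ to a maximum $\rho<1$ and back. Hence $V^*=\pi/2$ on $[0,\rho]$, and $V^*$ is harmonic elsewhere.

Thus $V^*$ is the Green potential of a positive measure on $[0,\rho]$. Its normal derivative is a positive combination of Poisson kernels, each of which is largest at $w=1$.

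By evenness, $\partial V^*(\beta^*(x+j\pi/2))=1/(4F^*(x))$. Pairing the factors $t$ and $\Delta-t$ shows that $\beta^*(\Delta/2+j\pi/2)=1$. Hence $\min F^*=F^*(\Delta/2)=M(\Delta)$, and $\partial V^*(1)=1/(4M(\Delta))$.

*Part 2.* Take $\Delta=L/r$ and $U=V-V^*$. By (10) it suffices to prove $\partial U(1)\ge0$. Suppose instead that $\partial U(1)<0$. Since $\partial U$ has integral zero, it is positive at some $w_0$ in the open upper semicircle.

The component of $\{U>0\}$ containing the end of the radius to $w_0$ must meet $[0,1)$, by the maximum principle. Since $U\le0$ on $[0,\rho]$, it contains a point $w_+\in(\rho,1)$.

The component of $\{U<0\}$ containing the end of the radius to $1$ must contain a point $w_-\in[0,\rho]$, because $U$ is superharmonic off that segment.

We obtain paths from $w_+$ to $w_0$ and from $w_-$ to $1$ on which $U$ is respectively positive and negative, except at their distinct final points. By symmetry we may fold both paths into the closed upper half-disc, where they remain disjoint. But $w_-,w_+,1,w_0$ occur in this order on its boundary, so the paths must meet. This is a contradiction. ∎

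## Appendix D: Proof of Lemma 4

Put $\xi=q/N'$, $\tau=\pi/(N'+\frac12)$, $\theta_k=(k-\frac12)\tau$ and $\omega_k=2\sin(\theta_k/2)$. Consider
$$G(s)=\sum_{k=1}^{2J}\chi_k\frac{\xi\omega_k^2}{s^2+\xi\omega_ks+\omega_k^2},\qquad\chi_k=1-\frac k{2J}.\tag{11}$$
This is the compliance of $2J-1$ parallel spring-damper-inerter units in series. For $\omega\ge2\omega_{2J}$, a range which includes $\omega\ge1$, we have $\operatorname{Re}G<0$ and $|G|=O(\xi J\omega_{2J}^2/\omega^2)$.

For $\omega\le2\omega_{2J}$, let $\theta_i$, $i\ge1$, be nearest to $\theta$. Then $i=O(J)$. Each fraction in (11) has modulus at most $2$. For $k\ne i$ we have $|\omega_k-\omega|\asymp\tau|k-i|$ and
$$\frac1{\omega_k-\omega}=\frac1{\tau(k-i)\cos(\theta/2)}+O\Big(1+\frac1{\tau(k-i)^2}\Big).$$
Since $\xi\omega_k=O(\tau)$, deleting the damping term changes the $k$th fraction by $O((k-i)^{-2})$. Also
$$\frac{\omega_k^2}{\omega_k^2-\omega^2}=\frac{\omega_k}{2(\omega_k-\omega)}+O(1).$$
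Consequently
$$G(j\omega)=O(1)+\frac\xi{2\cos(\theta/2)}\sum_{k\ne i}\frac{h_k}{k-i},\qquad h_k=\frac{\chi_k\omega_k}\tau.$$
Extended by zero to $\mathbb Z$, the sequence $h_k$ has bounded increments. Pairing the indices $i+t$ and $i-t$ shows that the last sum is $O(J)$. Hence $G=O(\min\{1,J/(N'\omega)\})$ for all $\omega$. Dividing $G$ by a large absolute constant gives admissibility and part 1.

If $\omega\le J/N'$, then $i\le J$ and $\chi_i\ge1/2$. Condition (5) implies $|\omega-\omega_i|\le2\pi\xi\omega$. The loss of the $i$th fraction is
$$\frac{\xi^2\omega_i^3\omega}{(\omega_i^2-\omega^2)^2+\xi^2\omega_i^2\omega^2},$$
which is then bounded below by a positive absolute constant. The other losses are nonnegative. This proves part 2. ∎

## Appendix E: Proof of Theorem 3

We begin with three lemmas. The first concerns a block which is short compared with a wavelength, the second concerns frequencies above cut-off, and the third concerns Part C. Throughout, $x_0=1$, and implied constants are independent of $n$ and $\nu$.

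**Lemma 5.** *For $1\le b<N$ put $f=f_{b+1}$ and*
$$\sigma=\sum_{l\le b}|C_l|,\qquad\eta=\omega^2\sum_{l\le b}(b+1-l)|C_l|,\qquad X=2(1+\sigma|f|).$$
*If $\eta\le1/2$, then*
$$|x_b|\le1+\sigma|f|+\eta X\le X,\qquad|\delta_l|\le|C_l||f|+\eta X\quad(l\le b),$$
$$0\le P_b\le(1+\eta X)|f|-|f|^2\sum_{l\le b}D_l.\tag{12}$$

*Proof:* Let $Y=\max_{l\le b}|x_l|$. Since $f_l=f+\omega^2\sum_{i=l}^bx_i$, we have $\sum_{l\le b}|\delta_l-C_lf|\le\eta Y$. Thus $Y\le1+\sigma|f|+\eta Y$, so $Y\le X$. The bounds on $x_b$ and $\delta_l$ follow. Finally, insert $|x_b-1-f\sum_{l\le b}C_l|\le\eta X$ into $P_b=\operatorname{Im}(x_b\bar f)$. ∎

**Lemma 6.** *Suppose $\kappa>0$, $\omega^2\ge4\kappa$, and $\operatorname{Re}K_l\le\kappa$ for all $l>b$. Then, for $l>b$,*
$$|x_{l-1}|^2\ge|x_l|^2+|\delta_l|^2-2\kappa|C_l|^2|f_l||x_l|\ge|x_l|^2.\tag{13}$$

*Proof:* Put $W_l=\operatorname{Re}(f_l\bar x_l)$. Then $W_N=\omega^2|x_N|^2$ and
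$$W_{l-1}=W_l+\omega^2|x_{l-1}|^2-|\delta_l|^2\operatorname{Re}K_l.$$
Since $|\delta_l|^2\le2|x_l|^2+2|x_{l-1}|^2$, downward induction gives $W_l\ge2\kappa|x_l|^2$. In particular $|f_l|\ge2\kappa|x_l|$, which proves the second inequality. The first follows by expanding $|x_l-\delta_l|^2$ and using
$$\operatorname{Re}(\delta_l\bar x_l)=W_l\operatorname{Re}C_l-D_lP_l\le\kappa|C_l|^2|f_l||x_l|.\qquad∎$$

**Lemma 7.** *In either design, let $f=f_{q+1}$ and $i>q$. If $\omega\ge2$, then $|\delta_i|\le2|x_q|$. If $0<\omega<2$, then*
$$|\delta_i|^2\le|f|^2+O\big(\omega^2|f|^2+\omega^2|x_q|^2+\omega P_q\big).\tag{14}$$

*Proof:* The first claim follows from Lemma 6 with $b=q$ and $\kappa=1$.

*The case $\omega\le1$.* Define $I_l=\operatorname{Re}(f_l\bar f_{l+1})+\omega^2|x_l|^2$. From (2),
$$I_l=(1-\tfrac{\omega^2}4)|f_l|^2+\omega^2|x_l-\tfrac12f_l|^2=(1-\tfrac{\omega^2}4)|f_{l+1}|^2+\omega^2|x_l+\tfrac12f_{l+1}|^2,\tag{15}$$
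$$I_l-I_{l-1}=\omega^2\operatorname{Re}\big((\bar\delta_l-\bar f_l)(x_l+x_{l-1})\big).$$
So $I$ is unchanged across a bare storey. Across a pair in storeys $l,l+1$,
$$\begin{aligned}I_{l+1}-I_{l-1}&=-2\omega^3\operatorname{Im}\big((\bar\delta_l+\bar\delta_{l+1})x_l\big)\\&=-4\omega^3P_l\operatorname{Re}C_l-2\omega D_l\big(|f_l|^2-|f_{l+1}|^2\big)\\&\le2\omega(P_{l-1}-P_{l+1}).\end{aligned}$$
Thus $I+2\omega P$ does not increase across a pair.

The inerter storey of Design II preserves $P$, has drift $f/(1-\omega^2/4)$, and changes $I$ by $O(\omega^2|f|^2+\omega^2|x_q|^2)$. The difference $I_q-|f|^2$ obeys the same bound. Every other storey of Part C has $|\delta_i|\le|f_i|$ and adjoins a mass which is not inside a pair. Applying (15) at that mass proves (14).

*The case $1\le\omega<2$.* Suppose a pair receives flux $\Pi$. By (3), its two forces are $O(\sqrt\Pi)$. By (2), so are the displacements of its three masses and the next force above it. In a following run of $L$ bare storeys, $f_{i+1}=2\cos\theta\,f_i-f_{i-1}$, and hence
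$$|\delta_i|=O\big(\min\{L,1/\sin\theta\}\sqrt\Pi\big).\tag{16}$$

In Design II, $\Pi=P_q$ and $\delta_{q+1}=O(|x_q|+\sqrt{P_q})$. Moreover,
$$P_q\le|x_q||f|=\cos^2(\theta/2)\,|x_q||\delta_{q+1}|\le\sin^2\theta\,|x_q||\delta_{q+1}|.$$
Together with (16), this proves (14).

In Design I, let $\Pi_k$ be the flux entering pair $k$, so that $\Pi_0=P_q$. Put $\phi=\pi-\theta\asymp\sin\theta$. Suppose run $k$ joins masses $u$ and $u+L_k$, is followed by a pair, and satisfies $\phi L_k\le1$. Expressing $x_{u+1}$ through the two end displacements gives
$$\Pi_{k+1}=\operatorname{Im}(x_u\bar x_{u+1})=\frac{\sin\theta}{\sin(L_k\theta)}\operatorname{Im}(x_u\bar x_{u+L_k})\le\frac{B}{L_k}\sqrt{\Pi_k\Pi_{k+1}},$$
where $B$ is an absolute constant.

Let $k_0$ be the first index with $\phi L_{k_0}>1$. For every run with $k\le k_0$,
$$L_k\sqrt{\Pi_k}\le\frac{B^kL_k}{\prod_{i<k}L_i}\sqrt{\Pi_0}\le2B^k\exp(2-1.5^k)\sqrt{\Pi_0}=O(\sqrt{P_q}).$$
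For every run with $k>k_0$, we have $\sqrt{\Pi_k}/\phi\le L_{k_0}\sqrt{\Pi_{k_0}}=O(\sqrt{P_q})$. Run $k$ has length at most $L_k+1$, so (16) proves (14). ∎

*Proof of Theorem 3:* We choose $n$ large in terms of $\gamma$, and then $\Lambda_0$ large in terms of $n$ and $\gamma$. For fixed $n$, the height $q$ grows at most linearly in $\Lambda$, while $N\ge e^\Lambda$ and $\omega_*\asymp e^{-\Lambda}$. We may therefore assume $p_*\ge1$, $N'\ge N/2$ and $qJ/N'\le1/100$. The design is then well defined.

By (6), (7) and Lemma 4,
$$|C_{a+1-p}|\le\min\Big\{1,\,O\Big(\frac{e^{-p}}{n\omega}\Big)\Big\},\qquad1\le p\le a.\tag{17}$$
We treat three frequency ranges.

**1) Low frequencies: $\omega\le n^{-7/4}$.** Put $z=n^2\omega$ and $\varepsilon=n^{5/4}\omega$. Then
$$\varepsilon\le n^{-1/2}\min\{1,z\}.\tag{18}$$
Apply Lemma 5 with $b=q$. Writing $t=n+\ln(1/\omega)$, we have $\sigma=O(t)$ and $\eta=O(\omega^2t^2)$ by (17). Since $\omega t^3=O(n^{5/4})$,
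$$\eta(1+\sigma)+\omega^2(1+\sigma)^2=O(\varepsilon).\tag{19}$$

Suppose first that $\omega\ge\omega_*$. By Lemma 3(1), the losses of (7), summed over all $p\in\mathbb Z$, total at least $1/\gamma$. The terms $p\le0$ contribute $O(n\omega)$. The terms $p>p_*$ contribute at most $1/(c_*\omega)$, and the two storeys with $K=1+c_*s$ supply at least this much. Thus Part A has total loss at least $1/\gamma-O(\varepsilon)$.

The same conclusion holds if $\omega<\omega_*$ and (5) is satisfied. In Design II it follows from Lemma 4(2). In Design I this case cannot occur, since $\omega<1/N$ gives $\cos((N'+\frac12)\theta)\ge1/2>4q\omega$.

Part B adds loss at least $z/2$. In both of these cases, (12) and (19) give, for large $n$,
$$|f|\le\frac{1+O(\varepsilon)}{1/\gamma+z/2-O(\varepsilon)}\le\frac\gamma{1+z/4}.$$

It remains to consider $\omega<\omega_*$ when (5) fails. Regard Part C as a chain with base displacement $x_q$. Its value of $Q$ is at most one, being $O(N^{-1}\ln\ln N)$ in Design I and $O(\omega)$ in Design II. Its motion is a multiple of the solution in Lemma 2(1). Since $\sigma\le q$,
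$$|x_q|\ge(2q-2)|f|\ge(\sigma+3)|f|.$$
Lemma 5 now gives $3|f|\le1+O(\varepsilon)(1+|f|)$, so $|f|\le1/2$.

In every case $|f|^2\le\gamma^2-\frac15\min\{1,z\}$, and (12) gives $P_q=O(1)$. Lemmas 5 and 7, with (19), show that $|\delta_l|^2\le|f|^2+O(\varepsilon)$ in every storey. By (18), this is at most $\gamma^2$ for large $n$.

**2) Intermediate frequencies: $n^{-7/4}\le\omega\le n^{3/4}$.** Put
$$y=n\omega,\qquad\ell=\Big\lfloor\frac n{\max\{1,\sqrt y\}}\Big\rfloor,\qquad\mu=\frac{1+y^2}{y\ell}\asymp\frac{\max\{y^{-1},y^{3/2}\}}n.$$
Then $\ell\ge2$ and $\mu=O(n^{13/8})$.

Consider a window of $\ell$ consecutive storeys in Part B. Let $F$ be the largest modulus of its forces and $\mathcal L$ the drop in flux across it. The second differences of the forces equal $-\omega^2C_lf_l$, and so have modulus at most $F/\ell^2$. The first differences have a mean of modulus at most $4F/\ell$. Therefore
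$$\omega^2|x_l|=|f_l-f_{l+1}|\le5F/\ell\tag{20}$$
at the interior masses. At least $\ell/10$ of the forces consequently have modulus at least $F/2$, and (3) gives
$$F^2\le40\mu\mathcal L\le40\mu P_a.\tag{21}$$

Apply Lemma 5 with $b=a$. By (17), $\sigma=O(1/y)$, $\eta=O(\omega/n)$ and $\eta\sigma=O(n^{-2})$. Equations (12) and (21) give
$$P_a\le O(\sqrt{\mu P_a})+O(\mu n^{-2})P_a.$$
Hence $P_a=O(\mu)$, and all forces in Part B are $O(\mu)$. By Lemma 5 and (17), every drift in Parts A and B is
$$O\Big(\frac\mu{\max\{1,y\}}+\frac\omega n+\frac\mu{n^2}\Big)=O(n^{-1/8}).$$

We next show that
$$|f_q|+P_q=O(n^{-1/4}),\qquad\omega|x_q|=O(1/n).\tag{22}$$
If $y\le1$, this follows from $\mu=O(n^{-1/4})$, $y\mu=O(1/n)$ and $|x_q|\le|x_a|+O(n\mu)=O(1+n\mu)$.

If $y\ge1$, then (20) and (21) bound the flux at an interior mass of a window by $O(\mu\mathcal L/(\ell\omega^2))=O(\mathcal L)$. The flux leaving the window is therefore at most a fixed fraction, less than one, of the flux entering it. Stack $\lfloor\sqrt y\rfloor$ windows, the last ending at storey $q$. For some absolute $c>0$, the flux and forces in the last window are
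$$O(\mu e^{-c\sqrt y})=O(1/n).$$
Since $\ell\omega\asymp\sqrt y$, (20) gives $\omega|x_{q-1}|=O(1/n)$. Also $\omega|\delta_q|\le|f_q|/n$. This proves (22).

Finally, $f_{q+1}=f_q-\omega^2x_q$. Lemma 7 and (22) show that the drifts in Part C are also $O(n^{-1/8})$. All drifts are thus at most one for large $n$.

**3) High frequencies: $\omega\ge n^{3/4}$.** Every storey has $\operatorname{Re}K_l\le\kappa:=4e^{2\Delta}$. For (7), with $c=ne^{p\Delta}$, this follows from $\operatorname{Re}C\le(c\omega)^{-2}$ and $D\ge(2e^\Delta c\omega)^{-1}$. For the other storeys it follows from their definitions and Lemma 4(1).

Lemma 6 therefore applies to the whole chain, so $|x_l|$ is nonincreasing in $l$. Since $|K_{q+1}|\le\omega^2$, we have $|f_{q+1}|\le2\omega^2|x_q|$, and hence
$$|f_l|\le\omega^2(q+3-l)|x_l|,\qquad l\le q.$$
By (17) and the definition of Part B, $2\kappa|C_l|^2\omega^2(q+3-l)=O(1/n)$. For large $n$, (13) gives $|\delta_l|\le|x_{l-1}|\le1$ for all $l\le q$.

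In particular, $P_a\le|f_{a+1}|\le2n\omega$. In Part B we have $D_l\ge1/(2n\omega)$ and $|f_l|+|f_{l+1}|\ge\omega^2|x_q|$. Summing (3) over this part gives
$$\Big\lfloor\frac n2\Big\rfloor\frac{\omega^4|x_q|^2}{4n\omega}\le2n\omega.$$
Thus $|x_q|=O(\sqrt n/\omega)=O(n^{-1/4})$, and Lemma 7 bounds the remaining drifts by one.

The three ranges and Section IV give $\Gamma\le\gamma$.

Lastly, an undamped free vibration has $x_0=0$ and dissipates nothing. Its forces therefore vanish in Part B and in every pair, and so do the displacements inside these groups of storeys. Equations (2) propagate the zero solution through the rest of the chain, reaching the inerter storey of Design II from both sides. ∎
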